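\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\begin{document}
\title{How Dimension and Network Interact in Decentralized Zeroth-Order
Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dimension and Network in Zeroth-Order Optimization}
\institute{}
\maketitle

\begin{abstract}
We consider $n$ agents minimizing an average of convex Lipschitz stochastic
objectives on $\R^d$, with one two-point query and one exchange between
neighbors per round. The bound stated for the recent D-POEM method multiplies
the cost of the dimension by the cost of the network. We ask how much of this
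interaction is unavoidable. Let $\sigma$ be the mixing parameter and
$\Delta=\min\{n,(1-\sigma)^{-1/2}\}$. Up to logarithms, the worst-case number
of rounds needed for relative accuracy $\varepsilon$ is
\[
\frac{d}{n\varepsilon^2}+\min\Bigl\{\frac{\Delta}{\varepsilon^2},\
\frac{\Delta+d^{1/4}\sqrt\Delta}{\varepsilon}\Bigr\}.
\]
The upper bound holds in every dimension and needs no knowledge of the
Lipschitz constant. It comes from letting nearby agents smooth their
objectives jointly, along a binary tree. The lower bound holds for all
randomized algorithms once $d$ is polynomially large in $1/\varepsilon$ and
$\log n$.
\keywords{Gradient-free optimization \and Decentralized convex optimization
\and Minimax rate \and Parameter-free method.}
\end{abstract}

\section{Introduction}
Agents that optimize from function values over a network face two delays. A
gradient in $\R^d$ takes about $d$ queries to learn, and a message takes up to
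about $\Delta$ rounds to cross the network. The delays might multiply, or they
might merely add, since an agent can keep querying while it waits.

For one agent, two-point methods need $\Theta(d/\varepsilon^2)$ queries
\cite{duchi,shamir}, and POEM attains this up to logarithms without tuning
\cite{poem}. On networks there are two main approaches. Sliding \cite{zosa}
uses $\Delta/\varepsilon$ communication rounds, but each agent makes
$d/\varepsilon^2$ queries. Accelerated randomized smoothing
\cite{scaman,gasnikov,lobanov} divides the queries by $n$, but uses
$d^{1/4}\Delta/\varepsilon$ rounds. Known lower bounds concern the number of
queries \cite{duchi}, the network delay \cite{arjevani,scaman}, parallel depth
\cite{nemirovski,diakonikolas,bubeck}, or local steps with stochastic
gradients \cite{woodworth}. None has a term containing both $d$ and $\sigma$.

Chen and Rogozin \cite{dpoem} propose a decentralized POEM and state a
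complexity of $d/((1-\sigma)^2\varepsilon^2)$, a full product of the two
costs. They point to a coupling between smoothing, estimator variance and
communication, and note that lower bounds are missing. We ask whether this
coupling belongs to the problem itself, and how large it is.

This paper makes three contributions.
\begin{itemize}
\item We give a method in which dimension and network meet only through the
term $d^{1/4}\sqrt\Delta/\varepsilon$. Up to logarithms it is never worse than
sliding or randomized smoothing, and it can beat both by a power of $d$.
\item We prove a matching lower bound in high dimension. Both bounds extend to
any number $K$ of queries per round, which gives the trade-off between
communication and local queries.
\item The method uses neither the Lipschitz constant nor, after doubling, the
horizon. This is the goal of \cite{dpoem}; Remark~\ref{rem:dpoem} shows that
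D-POEM itself does not reach it.
\end{itemize}

\section{Problem Setup}
The agents seek a minimizer $x^\star$ of
\[
\min_{x\in\X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad
f_i(x):=\E_{\xi_i}F_i(x;\xi_i).
\]
They are the labeled vertices of a known graph. We call it a
\emph{$\sigma$-network}, for $\sigma\in[0,1)$, if it supports a symmetric
doubly stochastic matrix $W$ with $\|W-\frac1n\bm1\bm1^\top\|_2\le\sigma$.

\begin{assumption}\label{as:1}
The known set $\X\subset\R^d$ is convex and compact, of diameter $D$.
\end{assumption}
\begin{assumption}\label{as:2}
Every sample $F_i(\cdot;\xi_i)$ is convex and $L$-Lipschitz on $\R^d$.
\end{assumption}
\begin{assumption}\label{as:3}
A query of agent $i$ is a pair $(x,x')$. The reply is
$(F_i(x;\xi_i),F_i(x';\xi_i))$ for one fresh sample $\xi_i$.
\end{assumption}

In each of $T$ rounds, every agent makes at most $K$ adaptive queries and then
exchanges arbitrary messages with its neighbors. The \emph{error} of the output
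$\hat x\in\X$ is $\E f(\hat x)-f(x^\star)$. The oracle is that of \cite{duchi}.
D-POEM uses it with $K=1$ and with pairs centered in $\X$; our method also
uses pairs centered outside $\X$.

The letters $c,C$ denote absolute positive constants. We write
\begin{gather*}
\Delta:=\min\{n,(1-\sigma)^{-1/2}\},\qquad p:=\lceil100\log(2ndKT)\rceil,\\
\Psi:=\min\Bigl\{1,\ \sqrt{\frac\Delta T},\
\frac{\Delta+(d\Delta^2/K)^{1/4}}{T}\Bigr\}.
\end{gather*}

\section{Method}
Number the agents so that consecutive ones are at distance at most $3$, which
is possible in every connected graph \cite{karaganis}. Let $h$ and $k$ be the
largest powers of two not exceeding $\Delta$ and $\sqrt K$, and put
$N=hk=2^H$. Cut the list into clusters of $h$ consecutive agents. The last
cluster is completed by zero objectives, simulated by agent $n$. This rescales
$f$ by a factor in $[1/2,1]$, so we assume that $h$ divides $n$.

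Each cluster $\mathcal C$ carries a complete binary tree. Its $N$ leaves are at
level $0$ and its root $o$ is at level $H$. Each agent owns $k$ consecutive
leaves, and $f_v$ denotes the objective of the owner of leaf $v$. A vertex is
stored by the owner of its first leaf. Given $y\in\R^d$, give the root a parent
with fixed value $y$, and let $X_v=X_{\mathrm{parent}(v)}+\rho Z_v$ with
independent standard Gaussians $Z_v$. Define
\begin{equation}\label{eq:u}
u_{\mathcal C}(y):=-\frac\theta N\log\E\exp\Bigl(-\frac1\theta
\sum_{v\ \mathrm{leaf}}f_v(X_v)\Bigr).
\end{equation}
Let $\pi_y$ be the law of $(X_v)$ reweighted by the exponential in
\eqref{eq:u}. For a guess $\hat L$ of $L$ and an iteration count $R$, set
\begin{gather*}
\lambda=\frac{\hat LR}{D}\Bigl(1+\frac{p\sqrt d}{N}\Bigr)^{1/2},\qquad
\rho=\frac{\hat L\sqrt{8p}}{N\lambda},\qquad \theta=\hat L\rho\sqrt{8p},\\
\eta=\min\Bigl\{\frac1{4\lambda},\ \frac D{\hat L}
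\sqrt{\frac{n\Delta K}{pdR^3}}\Bigr\}.
\end{gather*}
Note that $\lambda=\theta/(N\rho^2)$. Algorithm~\ref{alg} applies accelerated
stochastic gradient descent \cite{lan} to the average $u$ of the
$u_{\mathcal C}$. It obtains gradients by Gibbs sampling from $\pi_y$. High
levels of the tree need long messages, so they are updated rarely.

\begin{algorithm}[t]
\caption{Accelerated descent with tree smoothing}\label{alg}
\begin{algorithmic}[1]
\Require guess $\hat L$, iteration count $R$, common point $x_0=z_0\in\X$
\For{$r=1,\dots,R$}
 \State $\alpha\gets2/(r+1)$,\quad $y_r\gets(1-\alpha)x_{r-1}+\alpha z_{r-1}$
 \ForAll{clusters $\mathcal C$ \textbf{in parallel}}
  \State $X_v\gets y_r$ for all vertices $v$
  \For{ticks $t=1,\dots,t_*:=24(H+1)Np$}
   \For{$j=0,\dots,H$ such that $2^j$ divides $t$}
    \State resample level $j$ from $\pi_{y_r}$, given the other levels
   \EndFor
  \EndFor
  \State $g_{\mathcal C}\gets\lambda(y_r-X_o)$
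 \EndFor
 \State $g_r\gets$ average of the $g_{\mathcal C}$, computed along a
 breadth-first spanning tree
 \State $z_r\gets\Pi_\X(z_{r-1}-r\eta g_r)$,\quad
 $x_r\gets(1-\alpha)x_{r-1}+\alpha z_r$
\EndFor
\State \textbf{Output:} $x_R$
\end{algorithmic}
\end{algorithm}

\paragraph{Resampling.}
An internal vertex is conditionally Gaussian. Its mean is the average of its
three neighbors and its covariance is $\rho^2I/3$. A leaf whose parent has
value $a$ has law $\nu_a\propto e^{-f_v/\theta}\N(a,\rho^2I)$. To sample it,
the owner proposes $x\sim\N(a,\rho^2I)$ and draws a Poisson$(2)$ number of
further points $x'_j\sim\N(a,\rho^2I)$. Let $\bar\Xi_j$ be
$(F(x;\xi_j)-F(x_j';\xi_j))/\theta$ clipped to $[-1,1]$. The proposal is
accepted with probability $\prod_j\frac12(1-\bar\Xi_j)$. The owner repeats
until acceptance, and returns $a$ if $100p$ queries do not suffice.

\paragraph{Removing the guess.}
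The full method has three stages, each with a third of the rounds. It uses the
estimator of Lemma~\ref{lem:shamir} with radius $D/T$, and
$R=\lfloor T/(C_0p^4\Delta)\rfloor$ for a large constant $C_0$. If $R=0$ it
returns $x_0$.
\begin{enumerate}
\item Average $\Theta(KT)$ estimators per agent at $x_0$, and call the result
$\bar g$. If $\bar g=0$, return $x_0$.
\item For each $\hat L=2^j\|\bar g\|/d$ with $0\le j\le\lceil\log_2(dT)\rceil$,
compute two candidates. One is the output of Algorithm~\ref{alg}. The other is
the average of $R$ iterates of projected gradient descent, with
$\lceil\Delta\rceil K$ estimators per agent and step, and stepsize
$(D/\hat L)(R+Rd/(n\Delta K))^{-1/2}$.
\item Add $x_0$ to the candidates. For each candidate $x$, every agent queries
$(x,x_0)$ the same number $\Theta(KT/p)$ of times. Return the candidate with
the smallest average difference.
\end{enumerate}

For $N=1$, \eqref{eq:u} is the local entropy, or soft Moreau envelope
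\cite{chaudhari,naldi}. Tying local copies to a center by springs goes back to
\cite{easgd}. Gibbs samplers with Gaussian links appear in
\cite{lst,yuan,zanella}, and our schedule follows multigrid Monte Carlo
\cite{goodman}. The leaf update adapts the function-value sampler of Gopi, Lee
and Liu \cite{gopi}, with a Poisson product as in \cite{beskos}. Tuning by a
grid search is standard \cite{attia}. What is new is the joint surrogate of a
cluster and the proof that it can be sampled in nearly the time one message
needs to cross the cluster. An agent smoothing alone for $\Delta$ rounds could
support only $N\approx\sqrt{K\Delta}$ leaves. The same analysis would then give
$(d\Delta^3/K)^{1/4}$ in place of $(d\Delta^2/K)^{1/4}$.

\section{Main Result}
The proofs are in Appendix~\ref{app}. In the first three lemmas we suppose
$\hat L\ge L$ and choose units with $\hat L=D=1$. We first describe the
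surrogate. Write $f_{\mathcal C}$ for the average objective of a cluster.

\begin{lemma}[Surrogate]\label{lem:sur}
The function $u_{\mathcal C}$ is convex and $\lambda$-smooth, and
\[
-1/\lambda\le u_{\mathcal C}-f_{\mathcal C}\le\rho\sqrt{(H+1)d}.
\]
Under $\pi_y$, the vector $\lambda(y-X_o)$ has mean $\nabla u_{\mathcal C}(y)$
and total variance at most $8pd/N^2$.
\end{lemma}

Acceleration needs almost unbiased gradients. The sampler supplies them,
although the root is updated only $O(p^2)$ times.

\begin{lemma}[Mixing]\label{lem:mix}
With exact leaf updates, the law of $g_{\mathcal C}$ is within Wasserstein
distance $W_2\le e^{-p/2}$ of the law of $\lambda(y_r-X_o)$ under $\pi_{y_r}$.
\end{lemma}

It remains to account for queries and messages.

\begin{lemma}[Implementation]\label{lem:imp}
Each leaf update is within total variation $Ce^{-p}$ of $\nu_a$. On every
$\sigma$-network, one iteration of Algorithm~\ref{alg} takes at most
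$Cp^3\Delta$ rounds.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:up}
Under Assumptions~\ref{as:1}--\ref{as:3}, for all $n,d,K,T$ and every
$\sigma$-network, the full method has error at most
\[
Cp^5LD\Bigl(\sqrt{\frac{d}{nKT}}+\Psi\Bigr).
\]
It does not use $L$. Restarting it with doubled horizons removes the use of $T$.
\end{theorem}

For the lower bound we pass to a \emph{$(q,M,R)$-scheme}. It has $q$ workers,
each with its own oracle, and minimizes the average of their objectives. In
each of $R$ epochs a worker makes $M$ adaptive queries. All replies become
public when the epoch ends. The next lemma attaches many long paths to a clique
and treats each path as a worker.

\begin{lemma}[Network reduction]\label{lem:net}
Let $n\ge2$. There is a $\sigma$-network on which any algorithm with worst-case
error $E$ yields a $(q,M,R)$-scheme with worst-case error at most $4E$. Here
$2\le q\le n$, $M\le K\Delta^2$ and $R\le\min\{T,12\lceil T/\Delta\rceil\}$.
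\end{lemma}

In the next two lemmas, $q,M,R$ satisfy these bounds, $\X$ is a ball, and
$d\ge Cp^3R^{10}$. The first is the main step. Its instance is a chain of
blocks of linear functions, protected by a norm-like term. This follows
Nemirovski's chain \cite{nemirovski} and the wall of Bubeck et al.\
\cite{bubeck}. Their arguments treat nonadaptive batches, whereas our workers
adapt within an epoch.

\begin{lemma}[Few queries per epoch]\label{lem:block}
There is a constant $c_0>0$ such that, if $M\le c_0d$, every scheme has
worst-case error at least $cLD\min\{R^{-1/2},(d/M)^{1/4}/R\}$.
\end{lemma}

The other two obstructions are known in closely related models
\cite{arjevani,scaman,duchi}. We include short proofs for ours.

\begin{lemma}[Many queries per epoch]\label{lem:chain}
Every scheme has worst-case error at least $cLD/R$.
\end{lemma}

\begin{lemma}[Sampling error]\label{lem:stat}
If $\X$ is a ball and $d\ge Cp$, every algorithm with $nKT$ queries has
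worst-case error at least $cLD\min\{1,\sqrt{d/(nKT)}\}$.
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:low}
Let $n\ge2$, let $\X$ be a ball, and let $d\ge Cp^3\lceil T/\Delta\rceil^{10}$.
There is a $\sigma$-network on which every randomized algorithm, even one that
knows $L$, has worst-case error at least
\[
cLD\Bigl(\min\Bigl\{1,\sqrt{\frac d{nKT}}\Bigr\}+\Psi\Bigr).
\]
\end{theorem}

\begin{corollary}[Round and query complexity]\label{cor}
Let $\varepsilon\le c$. Up to logarithmic factors,
\[
T_\varepsilon=\frac{d}{nK\varepsilon^2}+\min\Bigl\{\frac\Delta{\varepsilon^2},\
\frac{\Delta+(d\Delta^2/K)^{1/4}}{\varepsilon}\Bigr\}
\]
rounds, with $KT_\varepsilon$ queries per agent, give error $\varepsilon LD$ on
every $\sigma$-network. If $n\ge2$ and
$d\ge C\varepsilon^{-20}\log^3(2ndK/\varepsilon)$, then $cT_\varepsilon$ rounds
are necessary on some $\sigma$-network.
\end{corollary}

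\begin{remark}\label{rem:dpoem}
Theorem~2 of \cite{dpoem} fails as stated. Take $n=3$, $\X=[-1,1]$, $x_0=0$,
$W=\frac13\bm1\bm1^\top$, $r_\epsilon\le1$, $f_1=3x$ and $f_2=f_3=-x$. All
agents have the same radius $\bar r_t$. Starting from the mean $\bar x_t$,
agent~1 moves left by at most $\bar r_t/\sqrt{t+1}$. The other two move right
by at least $\bar r_t/\sqrt{t+2}$, or else reach $1$. Hence
$\bar x_{t+1}\ge\min\{\bar x_t,1/3\}$, and $\bar x_t\ge0$ for all $t$. Every
weighted average therefore has gap at least $1/3$. The proof of their Lemma~1
replaces $G_{i,k}$ by $\max_iG_{i,k}$ in front of a term of either sign. Bias
from unequal adaptive stepsizes is known for other methods \cite{chen}.
\end{remark}

\section{Comparison with Earlier Bounds}
The table lists rounds for $K=1$, up to logarithms. The last column takes
$\Delta=\sqrt d$, $\varepsilon=d^{-1/4}$ and $n\ge d^{3/4}$.
\begin{center}
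\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Method & Rounds & Example\\\hline
Minibatch descent \cite{shamir} & $d/(n\varepsilon^2)+\Delta/\varepsilon^2$ & $d$\\
Sliding \cite{zosa} & $d/\varepsilon^2+\Delta/\varepsilon$ & $d^{3/2}$\\
Randomized smoothing \cite{gasnikov,lobanov} &
 $d/(n\varepsilon^2)+d^{1/4}\Delta/\varepsilon$ & $d$\\
Algorithm~\ref{alg} &
 $d/(n\varepsilon^2)+(\Delta+d^{1/4}\sqrt\Delta)/\varepsilon$ & $d^{3/4}$\\\hline
\end{tabular}
\end{center}
Choosing $K=\lceil d/\Delta^2+d/(n\Delta\varepsilon)\rceil$ gives
$\widetilde O(\Delta/\varepsilon)$ rounds with
$\widetilde O(d/(n\varepsilon^2)+(\Delta+d/\Delta)/\varepsilon)$ queries per
agent. Beznosikov et al.\ \cite{zosa} conjectured that about $d/\varepsilon^2$
queries per agent are needed at this communication cost. They bound only the
second moment of the sample Lipschitz constants. Under Assumption~\ref{as:2},
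the corresponding statement is false.

\section{Conclusion and Discussion}
Dimension and network do interact. For $K=1$ and $(1-\sigma)^{-1/2}\le n$, the
interaction costs $(d/(1-\sigma))^{1/4}/\varepsilon$ rounds, unless minibatch
descent is cheaper. It is absorbed by the network delay once $1-\sigma\le1/d$.
In high dimension these statements are sharp up to logarithms.

\paragraph{Discussion.}
Theorem~\ref{thm:low} needs some condition on $d$: for fixed $d$ and very large
$K$, agents can tabulate and broadcast their objectives. We did not optimize
the exponent in that condition. The lower bound concerns the worst
$\sigma$-network, and the exact rate on a prescribed graph remains open. Our
method uses the diameter of $\X$ and routes messages, so it is not a pure
gossip method. Its logarithmic factors are large, and we have not tested it
numerically.

\appendix
\section{Proofs}\label{app}
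\subsection{Auxiliary lemmas}
\begin{lemma}[\cite{shamir}]\label{lem:shamir}
Let $f_{i,\mu}$ be the average of $f_i$ over balls of radius $\mu$. It is
convex and $L$-Lipschitz, and $f_i\le f_{i,\mu}\le f_i+L\mu$. For $s$ uniform
on the unit sphere, let
$g=\frac d{2\mu}(F_i(x+\mu s;\xi)-F_i(x-\mu s;\xi))s$. Then
$\E g=\nabla f_{i,\mu}(x)$, $\|g\|\le Ld$ and $\E\|g\|^2\le CL^2d$.
\end{lemma}

\begin{lemma}[see \cite{bgl}]\label{lem:lc}
Let $\nu\propto e^{-U}$ with $U$ $\alpha$-strongly convex. Then
$\mathrm{Cov}(\nu)\preceq I/\alpha$. If $\nu'\propto e^{-U-\phi}$ with $\phi$
$G$-Lipschitz, then $W_2(\nu,\nu')\le G/\alpha$.
\end{lemma}
The first claim is the Brascamp--Lieb inequality. The second combines the
Talagrand and logarithmic Sobolev inequalities:
$W_2^2\le\frac2\alpha\mathrm{KL}(\nu'\|\nu)\le\alpha^{-2}\E_{\nu'}\|\nabla\phi\|^2$.

\begin{lemma}[Extension]\label{lem:ext}
Let $F$ be convex and $G$-Lipschitz on the unit ball $\B$, with $|F|\le G$. Put
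$t=\max\{1,\|x\|\}$. Then $tF(x/t)+2G(t-1)$ is a convex $5G$-Lipschitz
extension of $F$ to $\R^d$.
\end{lemma}
\begin{proof}
On the cone $\|x\|\le t$, the function $tF(x/t)+2Gt$ is jointly convex. It is
$G$-Lipschitz in $x$, and its slope in $t$ lies in $[0,4G]$. Substitute the
convex $1$-Lipschitz function $t=\max\{1,\|x\|\}$. \qed
\end{proof}

Let $v_1,\dots,v_l\sim\N(0,I/d)$ be independent, and let $w=l^{-1/2}\sum_jv_j$.
A \emph{measurement} chooses $j$, $a\in\R^d$ and $\varsigma\ge0$, and returns
$\ip a{v_j}+\varsigma Z$ with a fresh standard normal $Z$. Its \emph{cost} is
$\min\{1,\|a\|^2/(d\varsigma^2)\}$, or $1$ if $\varsigma=0$. The choices may
depend on earlier outcomes and on independent randomness.

\begin{lemma}[Measurements]\label{lem:meas}
Given the past, the $v_j$ are independent with laws $\N(\hat v_j,\Sigma_j)$,
where $\Sigma_j\preceq I/d$. Put $\hat w=l^{-1/2}\sum_j\hat v_j$. With
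probability at least $1-e^{-p}$, at all times,
\[
\|\hat w\|^2\le(2B/l+4p)/d,\qquad\text{where $B$ is the cost so far.}
\]
\end{lemma}
\begin{proof}
Let $\kappa=\Sigma_ja/\sqrt{a^\top\Sigma_ja+\varsigma^2}$, with $0/0=0$. By
Gaussian conditioning, a measurement adds $\kappa Z'$ to $\hat v_j$, where $Z'$
is conditionally standard normal, and subtracts $\kappa\kappa^\top$ from
$\Sigma_j$. Also $d\|\kappa\|^2$ is at most the cost. Thus
$\Gamma=\frac dl\sum\kappa\kappa^\top$ satisfies $\Gamma\preceq I$ and
$\mathrm{tr}\,\Gamma\le B/l$.

We use the method of mixtures \cite{abbasi}. With $Y=\sqrt d\,\hat w$, the
process $\exp(\ip gY-\frac12g^\top\Gamma g)$ is a mean-one martingale for each
$g$. So is its average over $g\sim\N(0,I)$, which equals
$\det(I+\Gamma)^{-1/2}\exp(\frac12Y^\top(I+\Gamma)^{-1}Y)$. By Ville's
inequality it stays below $e^p$ with probability at least $1-e^{-p}$. On that
event $\frac12\|Y\|^2\le\mathrm{tr}\,\Gamma+2p$. \qed
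\end{proof}

\subsection{Surrogate and sampler}
\begin{proof}[of Lemma~\ref{lem:sur}]
Integrate out all vertices except the root. By Pr\'ekopa's theorem, $X_o$ has
density proportional to $\exp(-U(x)-\|x-y\|^2/(2\rho^2))$, with $U$ convex and
independent of $y$. Up to an additive constant, $u_{\mathcal C}$ is $-\theta/N$
times the logarithm of the normalizer. Differentiating,
\[
\nabla u_{\mathcal C}=\lambda(y-\E_{\pi_y}X_o),\qquad
\nabla^2u_{\mathcal C}=\lambda\bigl(I-\rho^{-2}\mathrm{Cov}_{\pi_y}(X_o)\bigr).
\]
Lemma~\ref{lem:lc} gives $\mathrm{Cov}(X_o)\preceq\rho^2I$. This proves
convexity, smoothness and the variance bound $\lambda^2\rho^2d=8pd/N^2$.

Before reweighting, each leaf has law $\N(y,(H+1)\rho^2I)$. Jensen's inequality
therefore gives the upper bound on $u_{\mathcal C}$. For the lower bound, let
$s_v$ be the sum of fixed subgradients at $y$ of the objectives of the leaves
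below $v$. Then
\[
\sum_{v\ \mathrm{leaf}}f_v(X_v)\ge Nf_{\mathcal C}(y)+\rho\sum_v\ip{s_v}{Z_v},
\qquad\sum_v\|s_v\|^2\le\sum_{j=0}^H\frac N{2^j}4^j\le2N^2.
\]
The Gaussian moment generating function gives
$u_{\mathcal C}\ge f_{\mathcal C}-N\rho^2/\theta=f_{\mathcal C}-1/\lambda$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:mix}]
Run a second chain $X'$ started from $\pi_y$, which every update preserves. Let
$E_j$ be the maximum of $(\E\|X_v-X'_v\|^2)^{1/2}$ over level $j$, and let
$E_{H+1}=0$.

In the coordinates $(Z_v)$, the exponent in \eqref{eq:u} is Lipschitz with
constant $\sqrt2N\rho/\theta\le N$, by the sum just computed.
Lemma~\ref{lem:lc} gives $(\E_{\pi_y}\|Z_v\|^2)^{1/2}\le\sqrt d+N$. So
initially $E_j\le B_0:=(H+1)\rho(\sqrt d+N)$.

Use the same Gaussian for both chains at internal vertices, and an optimal
coupling at leaves. Lemma~\ref{lem:lc} gives $W_2(\nu_a,\nu_{a'})\le\|a-a'\|$.
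Hence, just after the level in question is updated,
\begin{equation}\label{eq:rec}
E_0\le E_1,\qquad E_j\le\tfrac23E_{j-1}+\tfrac13E_{j+1}\quad(1\le j\le H).
\end{equation}
Put $A=2(H+1)N$ and $\phi_j=2-j2^j/A\in[1,2]$ for $0\le j\le H+1$. Then
\[
\phi_1=\phi_0-\frac2A,\qquad
\tfrac23\phi_{j-1}+\tfrac13\phi_{j+1}=\phi_j-\frac{2^j}{3A}.
\]
Each right side is at most $\phi_je^{-2^j/(6A)}$, with $j=0$ in the first.

We claim that always $E_j\le B_0\phi_je^{-t_j/(12A)}$, where $t_j$ is the tick
of the last update of level $j$, initially $0$. When level $j$ is updated at
tick $t$, its neighboring levels in the tree have $t_{j\pm1}\ge t-2^{j+1}$.
This lag costs a factor $e^{2^j/(6A)}$, which the last display cancels. So
\eqref{eq:rec} preserves the claim. The root is updated at tick $t_*=12Ap$.
Since $H+1\le p$, we get $\lambda E_H\le2\lambda B_0e^{-p}\le e^{-p/2}$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:imp}]
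Let $x,x'\sim\N(a,\rho^2I)$ be independent and
$\Xi=(F(x;\xi)-F(x';\xi))/\theta$. Given $\xi$, Gaussian concentration makes
$\Xi$ centered and sub-Gaussian with variance proxy $2\rho^2/\theta^2=1/(4p)$.
Put $\phi=\E[\Xi\mid x]$ and $\bar\phi=\E[\bar\Xi\mid x]$. Then
$\nu_a\propto e^{-\phi}\N(a,\rho^2I)$, and
\[
\E e^{-\phi}\ge1,\qquad\E e^{-2\phi}\le2,\qquad
\E(\phi-\bar\phi)^2\le\E(|\Xi|-1)_+^2\le e^{-2p}.
\]
By the Poisson generating function, $x$ is accepted with probability
$e^{-1-\bar\phi}\ge e^{-2}$. By Cauchy--Schwarz,
$\E|e^{-\phi}-e^{-\bar\phi}|\le\E[|\phi-\bar\phi|(e^{-\phi}+e)]\le Ce^{-p}$.
So an accepted point is within total variation $Ce^{-p}$ of $\nu_a$. Except with
probability $2e^{-p}$, one of the first $8p$ proposals is accepted and these
proposals use at most $100p$ queries.

A stretch of $k$ ticks needs at most $100pk^2\le100pK$ queries per agent.
Queries thus take $100p\,t_*/k$ rounds in total. Levels with $2^j<k$ need no
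messages. A level with $2^j\ge k$ is updated $t_*/2^j$ times. The neighbors of
its vertices are stored within distance $C2^j/k$, so the level takes $Ct_*/k$
rounds in total. Since $t_*/k\le24p^2\Delta$, sampling takes $Cp^3\Delta$
rounds.

Averaging takes twice the diameter, which is at most $C\Delta\log(2n)$
\cite{chung}. Indeed, the diameter is below $n$. Also, a scaled Chebyshev
polynomial $P$ of degree $C\log(2n)/\sqrt{1-\sigma}$ has $P(1)=1$ and $|P|<1/n$
on $[-\sigma,\sigma]$, so all entries of $P(W)$ are positive. \qed
\end{proof}

\subsection{Hard network and hard instances}
\begin{proof}[of Lemma~\ref{lem:net}]
In this proof let $h=\max\{1,\lfloor\Delta/6\rfloor\}\ge\Delta/12$ and
$q=\lfloor n/h\rfloor\ge2$. Arrange the agents in $q$ paths, each with between
$h$ and $2h$ vertices, and join the first vertices into a clique. If $h=1$,
this is the complete graph and we take $W=\frac1n\bm1\bm1^\top$.

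Otherwise let $\mathcal L$ be the Laplacian with weight $1$ on path edges and
$1/q$ on clique edges. The matrix $W=I-\mathcal L/4$ is doubly stochastic and
positive semidefinite. For $x\in\R^n$, let $a$ be its mean over the clique, and
let $o(i)$ be the first vertex on the path of $i$. By Cauchy--Schwarz along the
paths,
\[
\sum_i(x_i-a)^2\le2\sum_i(x_i-x_{o(i)})^2+4h\sum_{o\in\text{clique}}(x_o-a)^2
\le8h^2x^\top\mathcal Lx.
\]
So $W$ has spectral gap at least $1/(32h^2)\ge\Delta^{-2}\ge1-\sigma$.

Give the last $\lceil h/2\rceil$ agents of path $i$ the oracle of worker $i$,
and give all other agents the zero function. Then $f$ is the workers' average
times a factor in $[1/4,1]$. Agents serving different workers are at distance
at least $h$. Split time into $R=\lceil T/h\rceil$ epochs of $h$ rounds. The
queries of one worker cannot depend on another worker's replies from the same
epoch. Each worker makes at most $Kh^2$ queries per epoch. \qed
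\end{proof}

\paragraph{Conventions.}
In the next three proofs $\X=\B$, and samples are $C$-Lipschitz and bounded by
$C$ on $\B$. Rescaling gives general $L$ and $D$. We extend samples by
Lemma~\ref{lem:ext}. Any query can then be answered by one query in $\B$, so we
assume that all queries lie in $\B$.

Our instances are random. It suffices to show that, with probability at least
$1/2$, the instance is admissible and the gap is large. Call an event
\emph{rare} if it is covered by $(2ndKT)^{10}$ events of probability $Ce^{-p}$
each. As $d$ is large, a rare event has probability below $1/100$. Put
$\omega=\sqrt{2p/d}$. For a centered Gaussian $g$ with covariance $\preceq I/d$
and $x\in\B$, we have $|\ip gx|\le\omega$ except with probability $2e^{-p}$.

The \emph{noise} is $\chi(x)=\chi_0+\ip{\chi_1}x$, where
$(\chi_0,\chi_1)\sim\N(0,3I/d)$ is fresh for each query. The actual instance
replaces $\chi$ by $0$ if $\|(\chi_0,\chi_1)\|>2$. That this ever happens is
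rare, so we analyze runs with untruncated noise.

We may assume $x\ne x'$ in each query. Put $s=(x'-x)/\|x'-x\|$ and
\[
\mathsf D\phi:=\Bigl(\phi(x),\ \frac{\phi(x')-\phi(x)}{\|x'-x\|}\Bigr).
\]
The covariance of $\mathsf D\chi$ is $3/d$ times the Gram matrix of $(1,x)$ and
$(0,s)$. That matrix has determinant at least $1$ and trace at most $3$. So the
covariance is $\succeq I/d$, and for any function $\phi$,
\begin{equation}\label{eq:noise}
\text{a draw from $\N(\mathsf D\phi,I/d)$ suffices to simulate $\phi+\chi$ at
$x$ and $x'$.}
\end{equation}

\begin{proof}[of Lemma~\ref{lem:block}]
\emph{Step 1: the instance.} Let $C_1$ be a large constant, fixed in Step~5,
and let $c_0=C_1^{-2}$. Set
\[
m=R+1,\qquad l=\lceil C_1m\sqrt{M/d}\rceil\le m,\qquad
\delta=\frac1{100m},\qquad\beta=\frac{\sqrt l}{20m}.
\]
Then $5\delta\le\beta\le1/20$ and $l\beta^2\le1$. The hypothesis on $d$ gives
$\omega\le c\delta^5/p$, with $c$ as small as we wish. It suffices to prove a
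gap of $0.4/\sqrt{lm}$.

Draw independent $v_{b,j}\sim\N(0,I/d)$ for $b\le m$ and $j\le l$, and put
$w_b=l^{-1/2}\sum_jv_{b,j}$. Outside a rare event, the Gram matrix of the
$v_{b,j}$ is entrywise within $4\omega$ of $I$. Hence
\begin{equation}\label{eq:gram}
\text{each row of the Gram matrix minus $I$ has $\ell_1$ norm at most
$\delta^3$.}
\end{equation}
Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
$\psi''(z)=2\min\{1,(|z|/\delta^3-1)_+\}$. It vanishes on
$[-\delta^3,\delta^3]$, and $0\le\psi(z)\le z^2$ and $|\psi'(z)|\le2|z|$. For
$0\le b\le m$ let
\[
Q_b(x)=\delta^2+(1+2\delta^2)\|x\|^2-\sum_{i\le b}\psi(\ip{w_i}x),\qquad
S_b=\sqrt{(Q_b)_+}.
\]
A sample consists of $\chi$ and independent offsets $\tau_{b,j}$, uniform on
$[0,\delta^2]$. Put
\[
G_b(x)=\max_j\{\ip{v_{b,j}}x+\tau_{b,j}\},\qquad
F^{(b)}=\max_{i\le b}\Bigl\{G_i+\Bigl(1-\frac im\Bigr)(S_b+\chi)\Bigr\}.
\]
Every worker has the oracle $F^{(m)}$.

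\smallskip\noindent\emph{Step 2: convexity and the optimum.} Assume
\eqref{eq:gram} for the first $b$ blocks. Let $U=[w_1,\dots,w_b]$ and
$A=(1+2\delta^2)I-UU^\top$. On the range of $U$, the eigenvalues of $A$ lie in
$[\delta^2,3\delta^2]$. On the orthogonal complement they equal $1+2\delta^2$.
With $z=U^\top x$ and $\Lambda(t)=t^2-\psi(t)$,
\[
Q_b=\delta^2+x^\top Ax+\sum_i\Lambda(z_i).
\]
The function $\Lambda$ is convex and nonnegative, with $|\Lambda'|\le4\delta^3$
and $t\Lambda'(t)-\Lambda(t)\le4\delta^6$. Therefore $\nabla^2Q_b\succeq2A$ and
\[
\tfrac14\nabla Q_b^\top A^{-1}\nabla Q_b
\le x^\top Ax+\sum_iz_i\Lambda'(z_i)+8m\delta^4\le Q_b.
\]
It follows that
$\nabla Q_b\nabla Q_b^\top\preceq4Q_bA\preceq2Q_b\nabla^2Q_b$. Thus $S_b$ is
convex and $\|\nabla S_b\|^2\le2$, so the instance is admissible. If $\Pi_b$
projects onto the complement of the range of $U$, we also have
\begin{equation}\label{eq:floor}
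S_b(x)\ge\max\{\delta,\|\Pi_bx\|\}.
\end{equation}

Let $x^\circ=-\frac1{2\sqrt m}\sum_bw_b\in\B$. By \eqref{eq:gram}, every
$\ip{v_{b,j}}{x^\circ}$ is at most $-0.49/\sqrt{lm}$. Also
$Q_m(x^\circ)\le4\delta^2+8m\delta^3\le9\delta^2$. Hence
\[
f(x^\circ)\le-0.49/\sqrt{lm}+4\delta\le-0.45/\sqrt{lm}.
\]
On the other hand, $f(x)\ge\ip{v_{m,1}}x$ for all $x\in\B$.

\smallskip\noindent\emph{Step 3: one block per epoch.} Consider an auxiliary
run with the same samples, in which epoch $b$ is answered by $F^{(b)}$. Steps~4
and~5 show that, outside a rare event, each point $x$ queried in epoch $b$ of
this run satisfies
\begin{equation}\label{eq:key}
|\ip{w_b}x|\le3\beta P(x),\qquad P:=S_{b-1}.
\end{equation}
Such a point is independent of the later blocks. So, outside a rare event,
$|\ip{v_{i,j}}x|$ and $|\ip{w_i}x|$ are at most $\omega$ for all $i>b$, and
$|\chi(x)|\le3\omega$. At $x$ we then have $S_m=S_b$, and
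\[
S_b+\chi\ge0.9P,\qquad G_b\ge\frac{\ip{w_b}x}{\sqrt l}\ge-\frac{0.15P}m,\qquad
G_i\le2\delta^2\le\frac{0.02P}m\quad(i>b).
\]
So term $b$ in the maximum defining $F^{(m)}$ exceeds every later term, and
$F^{(m)}(x)=F^{(b)}(x)$. The true and auxiliary runs therefore coincide. The
auxiliary output is independent of $v_{m,1}$, because $R<m$. Outside a rare
event $f(\hat x)\ge-\omega$, which gives the required gap.

\smallskip\noindent\emph{Step 4: simulating a worker by measurements.} Fix an
epoch $b$ and a worker. Condition on the scheme's random seed, on the earlier
epochs of the auxiliary run, and on earlier blocks satisfying \eqref{eq:gram}.
The vectors $v_j=v_{b,j}$ are still independent $\N(0,I/d)$. Write $w=w_b$ and
$\Pi=\Pi_{b-1}$. We describe a simulator that accesses the $v_j$ only through
measurements.

It first measures every $v_j$ exactly along an orthonormal basis of $\ker\Pi$,
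at cost at most $lm$. From then on $\tilde w:=w-\hat w$ satisfies
$\Pi\tilde w=\tilde w$. Below, $\hat v_j$ and $\hat w$ are the posterior means
at the start of the current query $(x,x')$. Consider two conditions:
\begin{enumerate}
\item[(a)] $\|\hat w\|\le\beta$ and $\|(I-\Pi)\hat w\|\le\beta\delta$;
\item[(b)] $|\ip{\tilde w}y|\le\omega$ and $|\ip{v_j-\hat v_j}y|\le\omega$ for
all $j$ and all $y\in\{x,x',s\}$.
\end{enumerate}
The simulator stops if (a) fails. By \eqref{eq:floor}, (a) gives
$|\ip{\hat w}y|\le2\beta P(y)$ on $\B$. So (a) and (b) together imply
\eqref{eq:key} on the segment $[x,x']$. By \eqref{eq:noise}, a reply can be
built from $G_b(x)$, $G_b(x')$ and a draw from
$\mathsf P:=\N(\mathsf DS_b,I/d)$.

\emph{The block maximum.} The simulator draws the offsets. For $y\in\{x,x'\}$,
it measures $\ip{v_j}y$ exactly for each $j$ whose prediction
$\ip{\hat v_j}y+\tau_{b,j}$ is within $2\omega$ of the largest prediction.
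Under (b), this finds $G_b(y)$. A given index is within $2\omega$ of the
largest, without being largest, with probability at most $2\omega/\delta^2$.
The expected cost per point is thus at most $1+2l\omega/\delta^2\le2$.

\emph{Linearizing $S_b$.} Let $\Phi(P,z)=\sqrt{P^2-\psi(z)}$ on the convex
region $P\ge\delta$, $|z|\le P/2$. There $\Phi\ge P/2$, and differentiation
gives
\[
|\Phi_z|\le\frac{C|z|}P,\qquad|\Phi_{zP}|\le\frac{C|z|}{P^2},\qquad
|\Phi_{zz}|\le\frac CP,\qquad\mathrm{Lip}(\Phi_{zz})\le C\delta^{-4}.
\]
Put $\varphi(y)=\Phi_z(P(y),\ip{\hat w}y)$, $a(y)=\varphi(y)\Pi y$, and
\[
\hat S(y)=\Phi(P(y),\ip{\hat w}y)+\ip{a(y)}{\tilde w}.
\]
Under (a), $|\varphi|\le C\beta$ and $\|\nabla\varphi\|\le C\beta/P$ on $\B$.
Since $\|\Pi y\|\le\min\{1,P(y)\}$, the map $a$ is bounded by $C\beta$ and is
$C\beta$-Lipschitz. So each coordinate of $\mathsf D\hat S$ is a known number
plus $\ip{a'}w$, for a known $a'$ with $\|a'\|\le C\beta$. Measure each
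$\ip{a'}{v_j}$ with $\varsigma^2=1/d$, add the outcomes and divide by
$\sqrt l$. This produces a draw from $\mathsf Q:=\N(\mathsf D\hat S,I/d)$ at
cost $Cl\beta^2\le C$.

Under (a) and (b), Taylor's formula gives, for $y\in[x,x']$,
\[
S_b(y)-\hat S(y)=\ip{\tilde w}y^2\int_0^1(1-t)\,
\Phi_{zz}\bigl(P(y),\ip{\hat w+t\tilde w}y\bigr)\,dt.
\]
On this segment $\ip{\tilde w}y$ is bounded by $\omega$ and is
$\omega$-Lipschitz. Hence the means of $\mathsf P$ and $\mathsf Q$ differ by
$\vartheta$ standard deviations, where
\begin{equation}\label{eq:close}
\vartheta\le C\sqrt d\,\omega^2\delta^{-4}\le\delta/(4\sqrt p).
\end{equation}

\emph{Correcting the linearization.} With probability $1-\delta$, the simulator
draws from $\mathsf Q$ as above. Otherwise it measures all $\ip{v_j}x$ and
$\ip{v_j}{x'}$ exactly, at cost $2l$. These numbers determine $\mathsf P$ and
$\mathsf Q$. It then draws from the normalization of
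$(\mathsf P-(1-\delta)\mathsf Q)_+$, a measure of mass at least $\delta$. Given
the $v_j$, the resulting law is bounded above by
\[
(1-\delta)\mathsf Q+(\mathsf P-(1-\delta)\mathsf Q)_+
=\mathsf P+((1-\delta)\mathsf Q-\mathsf P)_+ .
\]
By \eqref{eq:close}, its total variation distance from $\mathsf P$ is at most
\[
\mathsf Q\Bigl(\frac{d\mathsf P}{d\mathsf Q}<1-\delta\Bigr)
\le\Pr(\vartheta Z-\vartheta^2/2<-\delta)\le e^{-p}.
\]
Thus the worker's genuine and simulated runs can be coupled, with the same
$v_j$, to agree until (a) or (b) first fails, except with probability
$Me^{-p}$.

\smallskip\noindent\emph{Step 5: the simulator rarely fails.} The posterior is
Gaussian by Lemma~\ref{lem:meas}, so a failure of (b) is rare. The vector
$(I-\Pi)\hat w=(I-\Pi)w$ has norm at most $\omega\sqrt m\le\beta\delta$ outside
a rare event.

The cost of one query lies in $[0,Cl]$, and its conditional mean is at most
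$C$. By the Chernoff bound for adapted sums, the total cost is at most
$C(M+lm+lp)$, except with probability $e^{-p}$. Lemma~\ref{lem:meas} now gives,
outside a rare event,
\[
\|\hat w\|^2\le\frac{CM}{ld}+\frac{C(m+p)}d .
\]
Here $C$ does not depend on $C_1$. We have $\beta^2\ge C_1^2M/(400ld)$ and
$\beta^2\ge25\delta^2$. For large $C_1$, each term is therefore at most
$\beta^2/2$, and (a) holds throughout. A union bound over workers and epochs
proves \eqref{eq:key}. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:chain}]
Let $m=R+1$ and draw independent $v_1,\dots,v_m\sim\N(0,I/d)$. They satisfy
\eqref{eq:gram} outside a rare event. Put $z_0=1/(2\sqrt m)$ and
$z_j=\ip{v_j}x$. Worker $i$ holds the deterministic convex function
\[
\frac1{\sqrt m}\sum_{1\le j\le m,\ j\equiv i\ (\mathrm{mod}\ 2)}
(z_{j-1}-z_j-2\omega)_+ .
\]
By \eqref{eq:gram}, it is $2$-Lipschitz, and some point of $\B$ has all
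$z_j=z_0$. So $\min f=0$. Each parity covers at least a third of the workers,
so $f\ge(z_0-z_m-2m\omega)/(3\sqrt m)$.

In an auxiliary run, drop the terms $j>b$ during epoch $b$. In that epoch, the
queries of a worker with the parity of $b$ are independent of
$v_{b+1},\dots,v_m$. Those of the other workers are independent of
$v_b,\dots,v_m$. In both cases the worker's dropped terms involve only these
vectors. Outside a rare event they vanish at all its queries, and the two runs
coincide. The auxiliary output is independent of $v_m$. So $z_m\le\omega$ and
$f(\hat x)\ge1/(12m)$ outside a rare event. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:stat}]
Give all agents $\alpha\ip vx+\chi(x)$, where $v\sim\N(0,I/d)$ and
$\alpha^2=\min\{1,d/(100nKT)\}$. By \eqref{eq:noise}, two measurements of cost
at most $\alpha^2$ simulate a query. Apply Lemma~\ref{lem:meas} with $l=1$.
Outside a rare event, $\|\hat v\|\le1/4$, $\ip v{\hat x}\ge-1/4-\omega$ and
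$0.9\le\|v\|\le2$. The gap is then at least $\alpha/2$. \qed
\end{proof}

\subsection{Proofs of the main theorems}
\begin{proof}[of Theorem~\ref{thm:up}]
If $R=0$, then $\Psi\ge1/(C_0p^4)$ and the trivial bound $LD$ suffices. Let
$R\ge1$. There are at most $p$ candidates, so by Lemma~\ref{lem:imp} the stages
fit into $T$ rounds when $C_0$ is large.

First let $\hat L\in[L,2L]$, and normalize $\hat L=D=1$. We may assume that
leaf updates are exact. By Lemma~\ref{lem:imp} and coupling, this changes the
error by at most $CnKTe^{-p}\le C/T$. Let $\zeta_r=g_r-\nabla u(y_r)$. The
$n/h$ clusters sample independently, and $N^2n/h\ge n\Delta K/8$. So
Lemmas~\ref{lem:sur} and~\ref{lem:mix} give, conditionally on the past,
\[
\|\E\zeta_r\|\le e^{-p/2},\qquad\E\|\zeta_r\|^2\le\frac{Cpd}{n\Delta K}.
\]
Put $V_r=\frac{r(r+1)}2(u(x_r)-u(x^\star))$. Convexity, smoothness and the
projection inequality give
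\begin{align*}
V_r&\le V_{r-1}+r\ip{g_r-\zeta_r}{z_r-x^\star}+\lambda\|z_r-z_{r-1}\|^2,\\
2\eta r\ip{g_r}{z_r-x^\star}&\le\|z_{r-1}-x^\star\|^2-\|z_r-x^\star\|^2
-\|z_r-z_{r-1}\|^2.
\end{align*}
Use $\lambda\le1/(4\eta)$ and Young's inequality on
$r\ip{\zeta_r}{z_{r-1}-z_r}$, and sum over $r$:
\[
V_R\le\frac1{2\eta}+\sum_{r\le R}
\bigl(\eta r^2\|\zeta_r\|^2+r\ip{\zeta_r}{x^\star-z_{r-1}}\bigr).
\]
By Lemma~\ref{lem:sur}, passing from $u$ to $f$ adds at most
$3(1+p\sqrt d/N)/\lambda$ to the gap. So Algorithm~\ref{alg} has error at most
\[
C\Bigl(\frac\lambda{R^2}+\frac{1+p\sqrt d/N}{\lambda}
+\sqrt{\frac{pd}{n\Delta KR}}+\frac1T\Bigr).
\]
Insert $\lambda$, $N\ge\Delta\sqrt K/4$ and $R\ge T/(2C_0p^4\Delta)$. The bound
becomes
\[
Cp^5\Bigl(\frac{\Delta+(d\Delta^2/K)^{1/4}}T+\sqrt{\frac d{nKT}}\Bigr).
\]
By Lemma~\ref{lem:shamir} and the usual bound for projected stochastic gradient
descent, the other candidate has error at most
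$C\sqrt{(1+d/(n\Delta K))/R}$. This is at most
$Cp^2(\sqrt{\Delta/T}+\sqrt{d/(nKT)})$. So if the grid meets $[L,2L]$, some
candidate satisfies the claimed bound.

Return to the original units. Always $\|\bar g\|\le Ld$, so the grid meets
$[L,2L]$ whenever $\|\bar g\|\ge L/T$. Otherwise, with $\mu=D/T$ and $f_\mu$
the average of the $f_{i,\mu}$,
\[
f(x_0)-f(x^\star)\le L\mu+D\|\nabla f_\mu(x_0)\|
\le\frac{2LD}T+D\|\bar g-\nabla f_\mu(x_0)\|.
\]
The last term has expectation at most $CLD\sqrt{d/(nKT)}$. Hence the best
candidate satisfies the claimed bound in expectation.

Finally, each estimate in the third stage averages at least $cnKT/p$
independent terms bounded by $LD$. By Hoeffding's inequality, selection loses
at most $CpLD/\sqrt{nKT}$ in expectation. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:low} and Corollary~\ref{cor}]
Take the network of Lemma~\ref{lem:net}. Apply Lemma~\ref{lem:block} if
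$M\le c_0d$, and Lemma~\ref{lem:chain} otherwise. In both cases the error is at
least
\[
cLD\min\{R^{-1/2},(1+d/M)^{1/4}/R\}.
\]
Since $M\le K\Delta^2$ and $R\le12\lceil T/\Delta\rceil$, this is at least
$cLD\Psi$. Lemma~\ref{lem:stat} supplies the other term.

For the corollary, solve each bound for $T$. The sampling term needs only
$d\ge Cp$. The network term is applied at $T\le\Delta/\varepsilon^2$, where the
stated condition on $d$ implies that of Theorem~\ref{thm:low}. \qed
\end{proof}

\end{document}
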